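# THE NUMBER OF PEAKS NEEDED BY A DUAL METHOD FOR MINIMAX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods for a minimax problem search for a point $x$ and a multiplier supported on $N$ stationary points, or peaks, of the inner maximization. We show that the cost of finding such a Kuhn–Tucker point to Euclidean accuracy $\varepsilon$ changes abruptly when $N$ is of order $\varepsilon^{-2}$. The feasible sets are closed and convex. The cost function, its gradient, and the Lipschitz constant of its gradient are bounded by one, and neither convexity nor concavity is assumed. If $N\ge 4/\varepsilon^2$, a backtracking algorithm needs at most $2^{C/\varepsilon^2}$ function and gradient evaluations, whatever the dimension. If $N\le c/\varepsilon^2$ is fixed, every randomized algorithm needs, in the worst case, a number of evaluations exponential in $d^{1/6}$. For this lower bound, both feasible sets are the nonnegative part of a ball of radius $O(N)$ in $R^d$.

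**Key words.** minimax, duality, peak chasing, oracle complexity

**AMS(MOS) subject classifications.** 65K05, 90C47, 90C60

## 1. Introduction

We determine, up to a constant factor, how many points a dual multiplier must carry if a smooth minimax problem is to be solved locally at a cost independent of the dimension. The result is stated in § 2. In § 3 we develop an algorithm that only moves points uphill locally, and we bound its cost without reference to the dimension. Section 4 constructs a function whose gradients cannot be balanced by a multiplier with small support. In § 5 this function yields an exponential lower bound, and § 6 gives the corresponding existence theorem in Hilbert space.

The question comes from Hager and Presler [8]. Their dual variable is a multiplier with finite support. Their algorithms move the support toward local maxima of the inner problem, and they delete points to keep the support small. Related methods include local reduction in semi-infinite programming [11] and the $K$-beam method [9]. The convergence theorem for peak chasing in [8] is local. We ask what can be guaranteed from an arbitrary start, and what is lost by limiting the support.

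For a single peak, the problem is to find a stationary point of gradient descent–ascent. Daskalakis, Skoulakis, and Zampetakis [5] prove that this is hard when the constraints couple the two variables. For uncoupled constraints, Bernasconi and Castiglioni [2] prove PPAD-hardness. Bernasconi, Castiglioni, Celli, and Hollender [3] obtain an exponential query bound on the cube when $\varepsilon$ is polynomially small in the dimension, and they leave the case of fixed $\varepsilon$ open. Our lower bound, which uses a different convex set, holds for fixed $\varepsilon$ and for as many as $c/\varepsilon^2$ peaks. Lower bounds at fixed accuracy for general fixed point problems appear in [12] and [19].

On the positive side, [14] and [17] give polynomial algorithms for equilibria defined through a greedy maximizing player, and the bound in [14] is independent of the dimension. Those equilibria differ from the classical Kuhn–Tucker system treated here.

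## 2. Kuhn–Tucker points with $N$ peaks

Consider the problem

$$\underset{x\in X}{\text{minimize}}\ \Phi(x),\qquad \Phi(x)=\sup\{f(x,y):y\in Y\}. \tag{2.1}$$

We call (2.1) *normalized* if $X$ and $Y$ are nonempty closed convex subsets of Euclidean or Hilbert spaces and, on $X\times Y$, we have $|f|\le1$, $|\nabla f|\le 1$, and $\nabla f$ is Lipschitz continuous with constant 1. Here $|\cdot|$ is the Euclidean norm. Let $\Pi_X$ be the projection onto $X$, let $\mathcal N_X(x)$ be the normal cone, and define the residual

$$r_X(x,w)=|x-\Pi_X(x+w)|.$$

Since projections are nonexpansive, $r_X$ is 1-Lipschitz in $w$ and $r_X(x,w)\le\operatorname{dist}(w,\mathcal N_X(x))$.

An *$\varepsilon$-Kuhn–Tucker point with $N$ peaks* consists of $x\in X$, points $y_1,\dots,y_N\in Y$ (not necessarily distinct), and nonnegative weights $\lambda_i$ with sum one, such that

$$r_X\Big(x,-\sum_{i=1}^N\lambda_i\nabla_xf(x,y_i)\Big)\le\varepsilon, \tag{2.2}$$

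$$r_Y(y_i,\nabla_yf(x,y_i))\le\varepsilon\quad\text{for every } i, \tag{2.3}$$

$$|f(x,y_i)-f(x,y_j)|\le\varepsilon\quad\text{for every } i \text{ and } j. \tag{2.4}$$

For $\varepsilon=0$, these conditions say that $x$ is stationary for the reduced problem in which $Y$ is replaced by $\{y_1,\dots,y_N\}$, and that no $y_i$ can be moved uphill to first order.

Suppose that $X$ and $Y$ are compact subsets of $R^d$. Every solution of (2.1) then satisfies the conditions exactly with $d+1$ peaks (see [6]). Moreover, Brouwer's theorem provides an exact Kuhn–Tucker point with one peak. Thus in this setting, a limit on $N$ never affects existence. It does affect the cost.

An algorithm is given $X$, $Y$, $N$, and $\varepsilon$. It learns about $f$ through *evaluations*, each of which returns $f$ and $\nabla f$ at a chosen point of $X\times Y$. Other computations are not counted.

**THEOREM 2.1.** *There are absolute positive constants $c$, $C$, and $C_1$ such that the following hold for $0<\varepsilon\le1$ and every integer $N\ge1$.*

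(i) *If $N\ge4/\varepsilon^2$, a deterministic algorithm finds an $\varepsilon$-Kuhn–Tucker point with $N$ peaks for every normalized problem using at most $2^{C/\varepsilon^2}$ evaluations.*

(ii) *Suppose that $N\le c/\varepsilon^2$, that $k\ge1$ is an integer, and that $d\ge CN^8k^6$. Let*

$$X=Y=\{z\in R^d: z\ge0,\ |z|\le C_1N\}.$$

*For every randomized algorithm that makes fewer than $2^k$ evaluations, there is a normalized problem for which its output satisfies (2.2) and (2.3) with probability at most $1/4$.*

The order $\varepsilon^{-2}$ is familiar from Maurey's method [18] for thinning a convex combination, which we use in part (i). Part (ii) shows that an algorithm cannot do better by searching for some other Kuhn–Tucker point with a smaller support, although one always exists.

## 3. A backtracking algorithm

The algorithm applies in a broader setting than Theorem 2.1. Let $X$ be a nonempty closed convex subset of a Hilbert space, and let $Y$ be any set. We assume that $|\nabla_xf|\le G$, that $\nabla_xf(\cdot,y)$ is $L$-Lipschitz on $X$, and that for some $\ell\in(0,L]$,

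$$f(x,y)\ge f(w,y)+\nabla_xf(w,y)\cdot(x-w)-\tfrac{\ell}{2}|x-w|^2 \tag{3.1}$$

for all $x,w\in X$ and $y\in Y$. The choice $\ell=L$ is always valid. We are given a starting pair $(x_0,y_0)$ and numbers $\alpha$ and $\Delta$ with

$$\alpha\le\inf_{x\in X}f(x,y_0),\qquad \Phi(x_0)\le\alpha+\Delta.$$

Thus $\Delta$ bounds the initial duality gap. The inner problem is accessed through an arbitrary map $\mathcal A:X\times Y\to Y$, which proposes a replacement for $y$. For example, $\mathcal A$ can be a gradient step or a complete local search. Fix

$$0<\varepsilon\le G,\qquad 0<\delta\le\frac{\ell\varepsilon^2}{72L^2},$$

and define

$$r=\frac{\varepsilon}{8\ell},\qquad \theta=\frac{\ell r^2}{5}=\frac{\varepsilon^2}{320\ell},\qquad \alpha_j=\alpha-\delta+j\theta .$$

As in proximal bundle methods [10], [15], we store *cuts*

$$\kappa_{w,y}(x)=f(w,y)+\nabla_xf(w,y)\cdot(x-w)-\ell|x-w|^2.$$

By (3.1),

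$$f(x,y)\ge\kappa_{w,y}(x)+\tfrac\ell2|x-w|^2. \tag{3.2}$$

Let $M$ be the maximum of the stored cuts, and let $S$ be the set of points $y$ occurring in them. Then $M\le\Phi$. Define

$$V(z)=\min\{M(x)+2\ell|x-z|^2:x\in X\}.$$

The minimand is strongly convex, and its minimizer $p(z)$ can be computed without new evaluations. Strong convexity gives

$$M(x')+2\ell|x'-z|^2\ge V(z)+\ell|x'-p(z)|^2\quad\text{for every }x'\in X. \tag{3.3}$$

Cuts are never discarded, so $M$ and $V$ can only increase.

A bundle method would move from $z$ to $p(z)$ and forget $z$. Without global maximization this need not be a descent step, since higher peaks may be found later. We therefore keep the old center. The second part of the next lemma shows that higher peaks found near $p(z)$ force an increase in $V(z)$.

**LEMMA 3.1.** *Let $x=p(z)$, and let $V^+$ denote $V$ after further cuts have been stored.*

(i) *If $|x-z|\le G/\ell$ and one new cut is $\kappa_{x,y}$ with $f(x,y)\ge M(x)+\delta$, then $V^+(z)\ge V(z)+\ell\delta^2/(100G^2)$.*

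(ii) *If $|x-z|\ge r$, $V(z)\ge\beta$, and $V^+(x)\ge\beta$, then $V^+(z)\ge\beta+\theta$.*

*Proof.* Given $x'\in X$, put $t=|x'-x|$ and $s=|x-z|$. Let $W$ be the value at $x'$ of the minimand defining $V^+(z)$. By (3.3), $W\ge V(z)+\ell t^2$.

In case (i), the new cut gives

$$W\ge f(x,y)-Gt-\ell t^2+2\ell(s^2-2st+t^2)\ge V(z)+\delta-5Gt.$$

Use the first bound when $t\ge\delta/(10G)$ and the second otherwise. Since $\delta\le G^2/\ell$, we have $\delta/2\ge\ell\delta^2/(100G^2)$, and (i) follows.

In case (ii), the new model is at least $\beta-2\ell t^2$ at $x'$. Hence $W\ge\beta+2\ell(s^2-2st)$. We also have $W\ge\beta+\ell t^2$. Combining these with weights $1/5$ and $4/5$ yields

$$W\ge\beta+\tfrac{\ell}{5}\big((2t-s)^2+s^2\big)\ge\beta+\theta.\qquad\square$$

The following recursive procedure either raises $V(z)$ to the level $\alpha_j$ or halts the entire computation.

**PROCEDURE RAISE$(z,j)$**

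If $j=0$, store $\kappa_{z,y_0}$. Then store $\kappa_{p(z),y_0}$ repeatedly while $V(z)<\alpha_0$, and return.

If $j\ge1$, first call RAISE$(z,j-1)$. Then, while $V(z)<\alpha_j$, put $x=p(z)$ and proceed as follows.

(a) If $|x-z|\ge r$, call RAISE$(x,j-1)$ and return.

(b) If $|x-z|<r$ and some $y\in S\cup\mathcal A(x,S)$ satisfies $f(x,y)>M(x)+\delta$, store $\kappa_{x,y}$ for one such $y$.

(c) Otherwise, halt with output $x$.

Return when $V(z)\ge\alpha_j$.

**THEOREM 3.2.** *Under the assumptions of this section, let $K=\lfloor(\Delta+\delta)/\theta\rfloor+1$. Then RAISE$(x_0,K)$ halts in step (c) after at most*

$$C\Big(\frac{G^2}{\ell\delta}\Big)^4\,2^{640\,\ell\Delta/\varepsilon^2}$$

*evaluations of $f$, $\nabla_xf$, and $\mathcal A$, where $C$ is absolute. It provides $x\in X$, a number $\rho$, and nonnegative weights $\lambda_y$, $y\in S$, with sum one, such that*

$$\operatorname{dist}\Big(-\sum_{y\in S}\lambda_y\nabla_xf(x,y),\ \mathcal N_X(x)\Big)\le\varepsilon, \tag{3.4}$$

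$$f(x,y)\ge\rho\ \text{ if }\lambda_y>0,\qquad f(x,y)\le\rho+\delta\ \text{ if } y\in S\cup\mathcal A(x,S). \tag{3.5}$$

*Proof.* We first count the cuts stored by one call, excluding its subcalls. If $j=0$, the first cut gives

$$V(z)\ge\alpha-Gs+\ell s^2,\qquad s=|p(z)-z|.$$

Hence $V(z)\ge\alpha-G^2/(4\ell)$. While $V(z)<\alpha_0$, we also have $s<G/\ell$ and $f(p(z),y_0)\ge\alpha\ge M(p(z))+\delta$. Thus Lemma 3.1(i) applies to each further cut.

If $j\ge1$, assume inductively that any call of order $j-1$ which returns has raised $V$ at its center to $\alpha_{j-1}$. Lemma 3.1(i) applies in step (b), and the total increase required is at most $\theta\le G^2/(4\ell)$. After step (a), Lemma 3.1(ii) gives $V(z)\ge\alpha_j$. Consequently, every call that returns has $V(z)\ge\alpha_j$, and each call stores at most $2+25G^4/(\ell\delta)^2$ cuts.

Since $V(x_0)\le M(x_0)\le\Phi(x_0)<\alpha_K$, the initial call cannot return. The computation therefore halts in step (c). There are fewer than $2^{K+1}$ calls, and $K\le320\ell\Delta/\varepsilon^2+6$. If $n$ cuts are stored in all, the test in (b) is made at most $n+1$ times, and each test uses at most $3n$ evaluations. This proves the bound on the cost.

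At termination, put $\rho=M(x)$. Since $x=p(z)$, there are weights $\lambda_i$ on the cuts $\kappa_i=\kappa_{w_i,y_i}$ that are active at $x$ such that

$$-\sum_i\lambda_i\nabla\kappa_i(x)-4\ell(x-z)\in\mathcal N_X(x).$$

Relation (3.5) follows from (3.2) and the failure of the test in (b). The same two facts give $|x-w_i|\le\sqrt{2\delta/\ell}\le\varepsilon/(6L)$. Hence

$$|\nabla\kappa_i(x)-\nabla_xf(x,y_i)|\le(L+2\ell)|x-w_i|\le\varepsilon/2.$$

Since $4\ell|x-z|\le\varepsilon/2$, we obtain (3.4). □

The exponent involves only the lower curvature $\ell$. If $f$ is convex in $x$, any $\ell\in(0,L]$ is valid, and the choice $\ell=\min\{L,\varepsilon^2/\Delta\}$ makes the bound polynomial.

*Proof of Theorem 2.1(i).* Apply Theorem 3.2 from any starting pair with accuracy $\varepsilon/2$ and

$$G=L=\ell=1,\quad\alpha=-1,\quad\Delta=2,\quad\delta=\varepsilon^2/288,\quad\mathcal A(x,y)=\Pi_Y(y+\nabla_yf(x,y)).$$

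The number of evaluations is at most $2^{C/\varepsilon^2}$. A projected gradient step increases $f(x,\cdot)$ by at least $\frac12|\mathcal A(x,y)-y|^2$. Therefore (3.5) implies (2.3) and (2.4) on the support of $\lambda$.

Draw $N$ points independently from the distribution $\lambda$. The mean square distance between the average of their gradients $\nabla_xf$ and $\sum\lambda_y\nabla_xf(x,y)$ is at most $1/N\le\varepsilon^2/4$. Some $N$-tuple therefore has error at most $\varepsilon/2$, and it can be found by a finite search. With equal weights, it satisfies (2.2). □

## 4. Gradients that do not cancel

Consider a function of the form $F(x,y)=g(y-x,\,x+y)$, and write $g=g(u,v)$. Then

$$\nabla_yF-\nabla_xF=2\nabla_ug. \tag{4.1}$$

The use of $y-x$ to insert a vector field into a minimax problem comes from [5]; see also [2] and [3]. We will make $\nabla_ug$ a *nonnegative* vector of length at least one. A convex combination of $N$ such vectors has length at least $N^{-1/2}$, so the averaged gradients in $x$ and $y$ cannot both be small.

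Two further properties are needed. First, the normal cones must not absorb these gradients. We therefore support $\nabla g$ on a tail of the coordinates in which $v$ has bounded mass. This is in the spirit of the Lipschitz maps without approximate fixed points in [1], [7], and [16]. Second, $\nabla_ug$ must have few nonzero components, so that exponentially many coordinates can later be packed into $R^d$. We arrange this with a binary tree.

Fix an integer $k\ge1$, and put

$$T=2^k,\qquad n_0=24(k+1),\qquad 0\le\zeta\le n_0^{-1/2}.$$

Let $\chi:R\to[0,1]$ be a fixed $C^\infty$ function equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $\sigma(a)=\int_0^a\chi$ and $\vartheta(s)=1-\chi(4s)$. Thus

$$\min\{a,1\}\le\sigma(a)\le\min\{a,2\}\quad\text{for }a\ge0,$$

while $\vartheta(s)=0$ for $s\le1/4$ and $\vartheta(s)=1$ for $s\ge1/2$. Given $v\in R^T$, set $a_0=1$ and define

$$a_t=(v_t-\zeta)_+\ \ (1\le t\le T),\qquad m_t=\sum_{s>t}a_s^2\ \ (0\le t\le T),$$

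$$q_t=\sigma(a_t)^2\chi(m_t)^2\ \ (0\le t<T).$$

The indices with $m_t<2$ form a final segment. Its first index contributes at most 4 to $\sum\sigma(a_t)^2$, and the others contribute less than 2. Hence

$$\sum_tq_t\le\sum_{m_t<2}\sigma(a_t)^2\le6. \tag{4.2}$$

The *dyadic intervals* are $\{0,\dots,T-1\}$ and the sets obtained from it by repeated halving, down to singletons. For such an interval $I$, let $q(I)=\sum_{t\in I}q_t$. If $I=\{t\}$, put $\pi(I)=t+1$. Otherwise, let $\pi(I)$ be the first element of the right half of $I$. If $I_{st}$ is the smallest dyadic interval containing $s$ and $t$, then

$$\min\{s,t\}<\pi(I_{st})\le\max\{s,t\}+1. \tag{4.3}$$

For $1\le j\le T$, define

$$B_j(v)=\sum_{(s,t):\ \pi(I_{st})=j}q_s\,q_t\,\vartheta(q(I_{st}))^2,$$

where the sum is over ordered pairs. Finally, for $u,v\in R^T$, let

$$g(u,v)=\sum_{j=1}^T\omega\big(5\sqrt{B_j(v)},\,u_j\big),\qquad\omega(A,b)=\int_0^b(A-|s|)_+\,ds. \tag{4.4}$$

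**LEMMA 4.1.** *There is a constant $C_0\ge1$, independent of $k$ and $\zeta$, such that $g$ is continuously differentiable, $|g|\le C_0$, $|\nabla g|\le C_0$, and $\nabla g$ is $C_0$-Lipschitz.*

*Proof.* Restrict all functions to a line in $(u,v)$-space traversed at unit speed, and let primes denote derivatives along it. The functions $a_t^2$, $\sigma(a_t)^2$, $q_t$, and $B_j$ are continuously differentiable, and they are smooth apart from finitely many points. Fix a point where they are smooth. Call a family of nonnegative functions $b_i$ *tame* if, at this point,

$$\sum_ib_i,\qquad\sum_i\frac{(b_i')^2}{b_i},\qquad\sum_i|b_i''|$$

are bounded by absolute constants. Here $0/0=0$; note that $b_i'=0$ wherever $b_i=0$. By the Schwarz inequality, $\sum|b_i'|$ is then bounded as well. Three operations preserve tameness.

1. Forming all products $b_ib_j$ does so, by the product rule and the inequality
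$$\frac{((b_ib_j)')^2}{b_ib_j}\le2b_j\frac{(b_i')^2}{b_i}+2b_i\frac{(b_j')^2}{b_j}.$$
2. Replacing $b_i$ by $b_i\psi_i^2$ does so when $\psi_i$, $\psi_i'$, and $\psi_i''$ are uniformly bounded. This follows from the product rule and
$$\frac{((b\psi^2)')^2}{b\psi^2}\le2\psi^2\frac{(b')^2}{b}+8b(\psi')^2.$$
3. Summing over the classes of a partition does so, by the Schwarz inequality.

If $m_t\ge2$, then $q_t$ and its first two derivatives vanish. For the remaining indices, $b_t=\sigma(a_t)^2$ is a tame family. Indeed, (4.2) holds, $b_0$ is constant, and for $t\ge1$ both $(b_t')^2/b_t$ and $|b_t''|$ are at most a constant times $(v_t')^2$. For these indices we also have $|m_t'|\le2\sqrt2$ and $|m_t''|\le2$. By operation 2, the $q_t$ are tame.

It follows that every $q(I)$ is uniformly bounded together with its first two derivatives. Operations 1, 2, and 3 now show that the $B_j$ are tame.

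For $0<\eta\le1/T$, let $g_\eta$ be given by (4.4) with $A_j=5\sqrt{B_j+\eta}$ in place of $5\sqrt{B_j}$. We have

$$(A_j')^2=\frac{25(B_j')^2}{4(B_j+\eta)},\qquad A_jA_j''=\tfrac{25}2B_j''-(A_j')^2.$$

Thus the sums of $A_j^2$, of $(A_j')^2$, and of $A_j|A_j''|$ are bounded. For $A\ge0$,

$$|\omega|\le A^2/2,\qquad\omega_A=\operatorname{sign}(b)\min\{A,|b|\},\qquad\omega_b=(A-|b|)_+.$$

Both partial derivatives are bounded by $A$, and $\nabla\omega$ is 2-Lipschitz. Hence $g_\eta'$ is locally Lipschitz and, almost everywhere on the line,

$$|g_\eta'|\le\sum_jA_j(|A_j'|+|u_j'|),\qquad|g_\eta''|\le\sum_j\big(2(A_j')^2+2(u_j')^2+A_j|A_j''|\big).$$

These sums are bounded by absolute constants. For a suitable $C_0$, therefore, $g_\eta$ is bounded by $C_0$ and is $C_0$-Lipschitz, and both functions $\frac12C_0|\cdot|^2\pm g_\eta$ are convex. These properties persist as $\eta\to0$. The last one is equivalent to $g$ having a $C_0$-Lipschitz gradient. □

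**LEMMA 4.2.** *Given $(u,v)$, let $J=\{t\ge1:m_t<2\text{ and }a_t<2\}$.*

(i) *We have $\sum_{t\in J}a_t^2\le6$, and $\partial g/\partial u_t=\partial g/\partial v_t=0$ for $t\notin J$.*

(ii) *At most $n_0$ dyadic intervals satisfy $q(I)\ge1/4$. The vector $\nabla_ug$ is nonnegative and has at most $n_0$ nonzero components.*

(iii) *If $a_T=0$ and $|u_t|\le v_t$ for every $t$, then $|\nabla_ug|\ge1$.*

(iv) *If $t\ge1$ and $a_s=0$ for all $s\ge t$, then $B_j=0$ for all $j>t$.*

*Proof.* From (4.4),

$$\partial g/\partial u_j=\big(5\sqrt{B_j}-|u_j|\big)_+. \tag{4.5}$$

If $B_j>0$, then by (4.3) some $s<j$ has $q_s>0$. Hence

$$B_j>0\quad\text{implies}\quad m_{j-1}<2, \tag{4.6}$$

and in particular $j\in J$.

The bound on the sum in (i) follows by separating the first element of $J$, as in (4.2). If $m_t\ge2$ or $a_t\ge2$, an increase in $v_t$ changes none of the $q_s$. Since $g$ is differentiable, $\partial g/\partial v_t=0$ in these cases. This proves (i).

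By (4.2), each of the $k+1$ levels of the tree has at most 24 intervals with $q(I)\ge1/4$. Together with (4.5), this proves (ii). Part (iv) follows from (4.3).

For (iii), we first show that $P=\sum q_t$ is at least one. Since $m_{T-1}=0$, there is a first index $t_0<T$ with $m_{t_0}\le1$. If $t_0=0$, then $q_0=1$. Otherwise $\sum_{t_0\le t<T}a_t^2>1$, and

$$P\ge\sum_{t_0\le t<T}\min\{a_t^2,1\}\ge1.$$

For fixed $s$, the intervals $I_{st}$ are nested. The indices $t$ with $q(I_{st})<1/2$ therefore have total weight less than $1/2$. It follows that

$$\sum_jB_j\ge P(P-\tfrac12)\ge\tfrac12.$$

Now $|u_j|\le a_j+\zeta$. By (4.6) and the count in (ii), the restriction of $u$ to $\{j:B_j>0\}$ has norm at most $\sqrt2+\zeta\sqrt{n_0}\le\sqrt2+1$. From (4.5) and the triangle inequality,

$$|\nabla_ug|\ge5/\sqrt2-\sqrt2-1>1.\qquad\square$$

## 5. Multipliers with few peaks

We now prove Theorem 2.1(ii). The $T$ coordinates of § 4 are replaced by inner products with random, nearly orthogonal vectors. By Lemma 4.2(iv), an evaluation will reveal at most one new vector. This way of hiding a chain of directions is standard in oracle complexity (see [4]). Put

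$$\varrho=144C_0^2N,\qquad\zeta=n_0^{-1/2},\qquad\xi=\frac1{9\varrho^2n_0},$$

and let $X=Y=\{z\in R^d:z\ge0,\ |z|\le\varrho\}$. Thus $C_1=144C_0^2$.

Let $e_1,\dots,e_T$ be nonnegative unit vectors in $R^d$, and let $E$ be the matrix with these rows. We say that $E$ is *separated* if $e_s\cdot e_t\le\xi$ whenever $s\ne t$. Define

$$f(x,y)=\frac1{4C_0}\,g\big(E(y-x),\,E(x+y)\big). \tag{5.1}$$

Since $x$, $y$, and $E$ are nonnegative, the arguments $u$ and $v$ of $g$ satisfy $|u_t|\le v_t$.

**LEMMA 5.1.** *If $E$ is separated, then (5.1) is normalized. Moreover, at each point of $X\times Y$, the vectors $\nabla_ug$ and $\nabla_vg$ are supported in a common set of at most $9\varrho^2n_0$ indices.*

*Proof.* Given an index set $D$, let $E_D$ be obtained from $E$ by replacing the rows outside $D$ with zero. If $D$ has at most $1/\xi$ elements, Gerschgorin's theorem gives $\|E_D\|^2\le2$.

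Fix $(x,y)\in X\times Y$. At most $8\varrho^2n_0$ indices have $v_t\ge\zeta$. Otherwise, a set $D$ of $\lfloor8\varrho^2n_0\rfloor+1\le1/\xi$ such indices would satisfy

$$8\varrho^2<|E_D(x+y)|^2\le2(2\varrho)^2,$$

which is impossible.

Let $D$ consist of these indices together with the $\pi(I)$ for which $q(I)\ge1/4$. By Lemma 4.2(ii), $D$ has at most $9\varrho^2n_0=1/\xi$ elements. Throughout a neighborhood of $(x,y)$, we have $a_t=B_t=0$ for $t\notin D$. This gives the statement about supports, and it allows us to replace $E$ by $E_D$ in (5.1) on that neighborhood.

The map $(x,y)\mapsto(E_D(y-x),E_D(x+y))$ has norm at most 2. Lemma 4.1 now gives the three required bounds locally. The Lipschitz bound is global because $X\times Y$ is convex. □

**LEMMA 5.2.** *Suppose that $E$ is separated and that $x$, $y_i$, and $\lambda_i$, $1\le i\le N$, satisfy (2.2) and (2.3) for the function (5.1). If the indices $i$ with $e_T\cdot(x+y_i)\le\zeta$ have total weight at least $1/2$, then*

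$$N\ge(32C_0\varepsilon)^{-2}.$$

*Proof.* We begin with a consequence of a small residual. If $z\in X$ and $|w|\le1$, then

$$z^+=\Pi_X(z+w)=\frac{(z+w)_+}{1+\mu}\quad\text{for some }\mu\in[0,1/\varrho].$$

Thus $w\le(1+\mu)(z^+-z)+\mu z$ componentwise. If $r_X(z,w)\le\varepsilon$, it follows that

$$w\cdot h\le2\varepsilon|h|+\frac{z\cdot h}{\varrho}\quad\text{for every }h\ge0. \tag{5.2}$$

Let $\gamma_i$ be $\nabla_ug$ at the pair $(x,y_i)$, and let $J_i$ be the corresponding set in Lemma 4.2. Put

$$\gamma=\sum_i\lambda_i\gamma_i,\qquad h=E^\top\gamma.$$

The $\gamma_i$ and the $e_t$ are nonnegative. By Lemma 4.2(iii), $|\gamma_i|\ge1$ for indices of total weight at least $1/2$. Hence

$$|h|^2\ge|\gamma|^2\ge\sum_i\lambda_i^2|\gamma_i|^2\ge\frac1{4N}. \tag{5.3}$$

The vectors $\gamma_i$ and $\gamma$ have Euclidean norm at most $C_0$ and 1-norm at most $C_0\sqrt{n_0}$. As in (4.1),

$$\frac{|h|^2}{2C_0}=\sum_i\lambda_i\nabla_yf(x,y_i)\cdot h-\sum_i\lambda_i\nabla_xf(x,y_i)\cdot h. \tag{5.4}$$

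We estimate the two terms on the right. At the pair $(x,y_i)$, both $e_t\cdot x$ and $e_t\cdot y_i$ are at most $a_t+\zeta$. Since $\gamma_i$ is supported in $J_i$, Lemma 4.2(i) gives

$$x\cdot E^\top\gamma_i\le\sqrt6\,C_0+\zeta C_0\sqrt{n_0}\le4C_0.$$

Thus $x\cdot h\le4C_0$, and (2.2) and (5.2) imply

$$-\sum_i\lambda_i\nabla_xf(x,y_i)\cdot h\le2\varepsilon|h|+4C_0/\varrho. \tag{5.5}$$

Next fix $i$ and write $\gamma=\gamma'+\gamma''$, where $\gamma'$ is the restriction of $\gamma$ to $J_i$. The same estimate gives $y_i\cdot E^\top\gamma'\le4C_0$. Also $0\le E^\top\gamma'\le h$. By (2.3) and (5.2),

$$\nabla_yf(x,y_i)\cdot E^\top\gamma'\le2\varepsilon|h|+4C_0/\varrho. \tag{5.6}$$

We have $\nabla_yf(x,y_i)=E^\top w$ with $w=(\nabla_ug+\nabla_vg)/(4C_0)$. The vector $w$ is supported in $J_i$ and $|w|\le1$. By Lemma 5.1, its 1-norm is at most $3\varrho\sqrt{n_0}$. Since $w$ and $\gamma''$ have disjoint supports,

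$$\nabla_yf(x,y_i)\cdot E^\top\gamma''\le\xi\cdot3\varrho\sqrt{n_0}\cdot C_0\sqrt{n_0}\le C_0/\varrho. \tag{5.7}$$

Combining (5.4)–(5.7), we find

$$|h|^2\le8C_0\varepsilon|h|+\frac{18C_0^2}{\varrho}=8C_0\varepsilon|h|+\frac1{8N}.$$

By (5.3), the last term is at most $|h|^2/2$. Therefore $1/(2\sqrt N)\le|h|\le16C_0\varepsilon$. □

*Proof of Theorem 2.1(ii).* Choose $c<(32C_0)^{-2}$, and let $b=\lfloor\sqrt d\rfloor$. If $C$ is large enough, the assumption $d\ge CN^8k^6$ gives

$$b\ge2\xi^{-2}\log(8T^2)\ge4\xi^{-2}.$$

Divide $b^2$ of the coordinates into $b$ blocks of length $b$. To form $e_t$, choose one position uniformly in each block and give it the value $b^{-1/2}$. The other entries are zero, and all choices are independent.

Fix $z\ge0$. Then $z\cdot e_t$ is a sum of $b$ independent terms, with mean at most $|z|/\sqrt b\le\xi|z|/2$. The term from a block $z^{(j)}$ lies in $[0,|z^{(j)}|/\sqrt b]$. Hoeffding's inequality [13] states that a sum of independent terms with ranges of lengths $l_j$ exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum l_j^2)$. Hence

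$$\Pr\{z\cdot e_t>\xi|z|\}\le e^{-\xi^2b/2}\le\frac1{8T^2}. \tag{5.8}$$

In particular, $E$ is separated with probability at least $15/16$.

Fix the random choices of the algorithm. We may assume that it makes exactly $T-1$ evaluations, and that its queries and output are feasible whatever answers it receives. Let $f_t$ be the function (5.1) with $e_s$ replaced by zero for $s>t$. Consider an auxiliary run in which the $t$th query $(x^t,y^t)$ is answered using $f_t$. In this run, $(x^t,y^t)$ depends only on $e_1,\dots,e_{t-1}$, and the output depends only on $e_1,\dots,e_{T-1}$.

By (5.8), with probability at least $7/8$,

$$e_s\cdot(x^t+y^t)\le2\varrho\xi<\zeta\quad\text{for all }t<T\text{ and }s\ge t.$$

When this holds, Lemma 4.2(iv) shows that $f=f_t$ near $(x^t,y^t)$. By induction on $t$, the true run then coincides with the auxiliary run.

In the auxiliary output, the expected total weight of the indices with $e_T\cdot(x+y_i)>\zeta$ is at most $1/(8T^2)$, again by (5.8). By Markov's inequality, this weight exceeds $1/2$ with probability at most $1/16$.

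Thus, with probability at least $3/4$, the matrix $E$ is separated and the true output satisfies the weight condition in Lemma 5.2. Since $N\le c/\varepsilon^2$, that output violates (2.2) or (2.3). Averaging over the random choices of the algorithm, we obtain a separated $E$ for which it fails with probability at least $3/4$. By Lemma 5.1, the corresponding problem is normalized. □

The proof is unchanged if an evaluation reveals any information determined by $f$ in an arbitrarily small neighborhood of the query.

Let us compare the case $N=1$ with [3]. Here the radius and the accuracy can be taken to be absolute constants. Moreover, if $w\cdot(z'-z)\le\varepsilon^2$ for every $z'\in X$, then $r_X(z,w)\le\varepsilon$. Hence, for a sufficiently small fixed tolerance, the variational inequality for a stationary pair cannot be solved with polynomially many evaluations in $d$, even on convex sets of bounded diameter. This answers the fixed-accuracy question of [3] for general convex sets. We do not treat the version with the cube and a coordinatewise tolerance.

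## 6. Minimax problems in Hilbert space

For convex problems in $R^n$, the multiplier in [8] can be chosen with at most $n+1$ points. In infinite dimensions the accuracy takes the place of the dimension, and the threshold of Theorem 2.1 becomes a threshold for existence.

**THEOREM 6.1.** *Let $0<\varepsilon\le1$. Every normalized problem in Hilbert space has an $\varepsilon$-Kuhn–Tucker point with $\lceil4/\varepsilon^2\rceil$ peaks. On the other hand, there is one normalized problem, with $X=Y$ the nonnegative cone of $\ell^2$, for which every $\varepsilon$-Kuhn–Tucker point has at least $(4C_0\varepsilon)^{-2}$ peaks.*

*Proof.* The first assertion is Theorem 2.1(i). For the second, take $\zeta=0$ in § 4. If $u$ and $v$ are finitely supported, then $g(u,v)$ and its gradient do not depend on $k$ once $k$ is large. By Lemma 4.1, $g$ extends to $\ell^2\times\ell^2$ with the same bounds. By Lemma 4.2 and continuity, $\nabla_ug\ge0$ and $|\nabla_ug|\ge1$ whenever $|u_t|\le v_t$ for all $t$.

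The function $f(x,y)=g(y-x,x+y)/(4C_0)$ is normalized. Given an $\varepsilon$-Kuhn–Tucker point with $N$ peaks, put

$$h=\sum_i\lambda_i\nabla_ug(y_i-x,\,x+y_i).$$

Then $h\ge0$ and $|h|\ge N^{-1/2}$. On the cone we have $\Pi_X(z+w)\ge z+w$, so $r_X(z,w)\le\varepsilon$ implies $w\cdot h\le\varepsilon|h|$. The identity (5.4) gives $|h|^2/(2C_0)\le2\varepsilon|h|$. Hence $N^{-1/2}\le4C_0\varepsilon$. □

The order $\varepsilon^{-2}$ for the number of peaks is thus sharp both for computation and for existence. We make no such claim for the exponent $1/6$ in the lower bound or for the dependence on $\varepsilon$ of the cost in Theorem 2.1(i).
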